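# The arithmetic–geometric mean inequality verifies the critical lens in the Minkowski plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachmat, Erland, Frette and Kaupužs constructed a lens in two-dimensional Minkowski space, outside which proper time can be multiplied by a given factor $T>1$ without lengthening the longest causal curve from source to focus. We give a short proof. The maximum of two elementary functions bounds the proper time of all causal curves at once, so geodesics need not be classified. The equality case extends every timelike ray from the source to a maximal curve, which for the outermost rays runs along the lens border. The same argument covers the scaled lenses and shows that no part of positive area can be removed. For paper-thin passengers placed independently and uniformly, with aisle-clearing time $1$ inside the unscaled lens and $T$ outside, the airplane boarding time equals that of an all-fast queue to leading order.

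*Introduction.—* Since Descartes, lenses have been designed by making a family of paths equally long. When a lens is used for optimization, one must also know that no path outside the family does better. We show that for a lens in Minkowski space both facts follow from one inequality.

The optimization problem is airplane boarding, whose duration for many passengers is governed by a maximal proper time [1,2]. Bachmat, Erland, Frette and Kaupužs [3] found a lens-shaped region outside which all passengers may be slow at no asymptotic cost. They report a preliminary version in Ref. [4], and the design has since been applied to waves in hyperbolic media [5]. We were unable to consult Refs. [2,4], and our comparison is with Ref. [3].

The argument there solves a Descartes equation, finds the point where the solution has slope one, and attaches a power curve with a suitable arc-length identity. This gives three types of equally long curves. Their maximality rests on the assertion, not proved there, that they represent all geodesics from source to focus. This is the delicate step, since the metric is discontinuous and a competing curve may follow the border or cross it any number of times.

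In this Letter we replace these steps by one explicit function. We do not solve the Descartes equation or compute an arc length along the border. Nor do we need a law of refraction, an existence theorem for maximal curves, or a list of geodesics.

The lens and its three types of curves are those of Ref. [3]. The method is the classical verification, or calibration, argument of the calculus of variations. It appears in Lorentzian geometry as the use of steep time functions [6,7], and for longest chains as a Hamilton–Jacobi equation [8,9]. Our contribution is the function in Eq. (4), which makes the verification elementary.

*Boarding process.—* A passenger is a point $(q,r)$ of the unit square, with queue position $q$ and row $r$. For paper-thin passengers, a *blocking chain* is a sequence of passengers that increases in both coordinates. The boarding time is the largest sum of aisle-clearing times along such a chain. We take the aisle-clearing time to be $n=1$ in an open set $L$, the lens, and $n=T>1$ elsewhere. As in Ref. [3], the border thus belongs to the slow medium.

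The continuum counterpart of a chain is a *causal curve*, a continuous curve along which neither coordinate decreases. Put

$$
t=\frac{q+r}{2},\qquad \rho=\sqrt{qr}.
$$

We parametrize causal curves by $t$, which makes $q$ and $r$ Lipschitz functions. The *proper time* of a curve is $\int n\sqrt{\dot q\dot r}\,dt$, corresponding to the metric $ds^2=n^2\,dq\,dr$. A direction is *timelike* if its slope is positive and finite.

The source is $A=(0,0)$ and the focus is $B=(1,1)$. When $n=1$ everywhere, the maximal proper time from $A$ to $B$ is $1$. A lens that preserves this value is called *critical*.

*Lens construction.—* Fix $T>1$ and a scale $0<c\le1$. The critical lens of Ref. [3] has $c=1$, and the subcritical lenses have $c<1$. Set

$$
\lambda=T-\sqrt{T^2-1},\qquad k=\frac{c}{2(T+1)},\qquad W=(q_*,r_*)=(k\lambda,\;k/\lambda).
$$

Since $\lambda+1/\lambda=2T$, the welding point $W$ has $t=kT$ and $\rho=k$.

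In the triangle $\Delta=\{0\le q\le r,\ t\le 1/2\}$, the border consists of two arcs. The *power arc* joins $A$ to $W$:

$$
r/r_*=(q/q_*)^{\lambda^2},\qquad 0\le t\le kT. \tag{1}
$$

The *Descartes arc* joins $W$ to $(c/2,c/2)$:

$$
\rho=k+T(t-kT),\qquad kT\le t\le c/2. \tag{2}
$$

Equation (2) is the Descartes equation $\sqrt{qr}+T(c-q-r)/2=c/2$, rearranged. A point of $\Delta$ is determined by $t$ and $\rho$, so $t$ is a parameter along this arc. For $c=1$ the two arcs are the curves $z_T$ and $r_T$ of Ref. [3].

The arcs and their mirror images in the diagonal enclose an open region. The lens $L$ is this region together with its mirror image in the anti-diagonal $t=1/2$.

**Theorem.** *Let $T>1$, $0<c\le1$ and $\Lambda=c+(1-c)T$.*

*(i) Every causal curve from $A$ to $B$ has proper time at most $\Lambda$.*

*(ii) Every timelike ray from $A$, followed up to the border, extends to a causal curve from $A$ to $B$ of proper time $\Lambda$. Every point of $L$ lies on one of these curves.*

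*(iii) If $n$ is raised to $T$ on a Borel subset of $L$ of positive area, some causal curve from $A$ to $B$ has proper time greater than $\Lambda$.*

For $c=1$ we have $\Lambda=1$. The theorem then says that the lens is critical, has the lens property, and is minimal.

*Auxiliary function.—* Let $a=T\lambda/2$ and $b=T/(2\lambda)$. These exponents satisfy

$$
a+b=4ab=T^2,\qquad a=\lambda^2b=\frac{1+\lambda^2}{4}. \tag{3}
$$

On $\Delta$ we define

$$
u=\max(\rho,h),\qquad
h=\begin{cases}
k\,(q/q_*)^a\,(r/r_*)^b, & t<kT,\\[2pt]
k+T(t-kT), & t\ge kT.
\end{cases} \tag{4}
$$

We need two properties of $h$.

First, $h$ never decreases along a causal curve in $\Delta$. Each of its two formulas is nondecreasing in $q$ and $r$. For $t<kT$, the weighted arithmetic–geometric mean inequality gives

$$
\frac hk\le\left(\frac{a\,q/q_*+b\,r/r_*}{a+b}\right)^{a+b}=\left(\frac{t}{kT}\right)^{T^2}<1,
$$

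so any jump at $t=kT$ is upward.

Second, at points of $\Delta$ with $q>0$,

$$
h<\rho\ \text{ in }L,\qquad h=\rho\ \text{ on the border},\qquad h>\rho\ \text{ elsewhere}. \tag{5}
$$

Indeed, $h=\rho$ on the Descartes arc by definition, and on the power arc both equal $k(q/q_*)^{(1+\lambda^2)/2}$ by Eq. (3). Every timelike ray from $A$ in $\Delta$ meets the border, since $r/q$ passes from $\infty$ to $1$ along the border. Along such a ray $h/\rho$ increases strictly: it is proportional to $t^{T^2-1}$ before the jump and to $T-k(T^2-1)/t$ after it. The ray therefore meets the border at exactly one point $P\ne A$, and its part in $L$ is the open segment $AP$. This gives Eq. (5).

*Maximal curves.—* For a function $f$ with positive partial derivatives, the arithmetic–geometric mean inequality gives, along a causal curve,

$$
\dot f=f_q\dot q+f_r\dot r\ \ge\ 2\sqrt{f_qf_r}\,\sqrt{\dot q\dot r}, \tag{6}
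$$

with equality when $f_q\dot q=f_r\dot r$. For the functions in Eq. (4),

$$
2\sqrt{\rho_q\rho_r}=1,\qquad
2\sqrt{h_qh_r}=\begin{cases}T\,h/\rho, & t<kT,\\ T, & t>kT.\end{cases} \tag{7}
$$

The factor for $h$ is thus at least $T$ wherever $h\ge\rho$, which by Eq. (5) is the slow medium. This is the whole mechanism of the proof.

*Proof of (i).* By symmetry, it suffices to bound the proper time from $A$ to the anti-diagonal by $\Lambda/2$. We may assume that the curve lies in $\Delta$. Indeed, replacing $(q,r)$ by $(\min(q,r),\max(q,r))$ preserves causality and $n$, and preserves $\dot q\dot r$ almost everywhere.

Along the curve $u$ is nondecreasing. Hence $q$, $r$ and $u$ are differentiable at almost every $t\in(0,1/2)$. At any such $t\ne kT$ we claim that

$$
\dot u\ge n\sqrt{\dot q\dot r}. \tag{8}
$$

If $q=0$, then $\dot q=0$ and the claim is clear. Otherwise take $f=\rho$ if the point is in $L$, and $f=h$ if it is not. By Eq. (5), the nonnegative function $u-f$ vanishes at this $t$, so $\dot u=\dot f$. Equations (5)–(7) now give Eq. (8).

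At $A$ we have $u=0$. On the anti-diagonal we have $h=\Lambda/2\ge1/2\ge\rho$, so $u=\Lambda/2$. A nondecreasing function grows by at least the integral of its derivative, and therefore

$$
\int_0^{1/2}n\sqrt{\dot q\dot r}\,dt\ \le\ \int_0^{1/2}\dot u\,dt\ \le\ \frac\Lambda2 .
$$

*Proof of (ii).* By symmetry, let the ray lie in $\Delta$. Follow it to its border point $P$, which takes proper time $\rho(P)=h(P)$. If $P$ is on the power arc, continue along that arc to $W$. In either case we are now at a point of the Descartes arc, with $t=t_0$ and $\rho=\rho_0$, say. From there, proceed with slope one to the anti-diagonal.

This last segment stays outside $L$. Equation (2) gives $T\rho_0-t_0=(T^2-1)(t_0-kT)\ge0$, so after both coordinates have grown by $y\geq 0$,

$$
\rho^2=\rho_0^2+2t_0y+y^2\le(\rho_0+Ty)^2=h^2 .
$$

From $P$ onward, then, $n=T$, and $h$ is continuous and piecewise smooth along the curve. Moreover, Eq. (6) is an equality for $f=h$, with factor $T$. On the power arc this holds because $a\dot q/q=b\dot r/r$ and $h=\rho$, and on the last segment because $\dot q=\dot r$. The proper time from $P$ to the anti-diagonal is therefore $\Lambda/2-h(P)$, and the total from $A$ is $\Lambda/2$.

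Reflection in the anti-diagonal completes a curve from $A$ to $B$ of proper time $\Lambda$. The segments $AP$ and their mirror images cover $L$.

*Proof of (iii).* By symmetry, assume that the subset meets $\Delta$ in positive area. Integration in polar coordinates shows that it meets some segment $AP$ in positive length. The curve from (ii) that contains this segment becomes strictly longer. ∎

As noted in Ref. [3], a physical particle needs guiding to follow the power arc. Blocking chains are subject to no such restriction.

*Convergence of the boarding time.—* Reference [3] passes from proper time to boarding time by citing earlier work. Because $n$ is discontinuous, we include a derivation, using a standard covering by rectangles (compare Ref. [10]).

Place $N$ passengers independently and uniformly in the square. Let $L_N$ be the boarding time with the lens, and $X_N$ the boarding time when everyone is fast. We show that, for fixed $T$ and $c$,

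$$
\frac{L_N}{2\sqrt N}\to\Lambda\quad\text{in probability as }N\to\infty. \tag{9}
$$

The only outside input is the theorem of Vershik and Kerov [11] and Logan and Shepp [12], that $X_N/(2\sqrt N)\to1$ in probability. Let $X_N(R)$ be the largest number of passengers in a chain within an axis-parallel rectangle $R$, of area $|R|$. For every $\delta>0$, with probability tending to one,

$$
\left|\frac{X_N(R)}{2\sqrt N}-\sqrt{|R|}\right|\le\delta\quad\text{for all }R\subset[0,1]^2. \tag{10}
$$

For one rectangle this follows by rescaling and the law of large numbers. It extends to all rectangles by squeezing each between rectangles of a fine fixed grid.

For the lower bound, join longest chains in the squares $[0,c/2]^2$, $[c/2,1-c/2]^2$ and $[1-c/2,1]^2$. The middle square is entirely slow, so the normalized total is at least $c+(1-c)T-3T\delta$.

For the upper bound, take a smaller scale $c'<c$, with corresponding $L'$, $n'$ and $\Lambda'$, and fix a small $\varepsilon>0$. By the description of $L$ through the segments $AP$, the closure of $L'$ lies in $L\cup\{A,B\}$. By compactness, no sufficiently small rectangle $R$ in the strip $\varepsilon\le t\le1-\varepsilon$ meets both $L'$ and the complement of $L$. Such rectangles satisfy $\max_R n\le\min_R n'$.

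Extend any blocking chain to a causal curve from $A$ to $B$, and let $P_j$ be its point with $t=j/m$, where $m$ is a large fixed integer. The chain is covered by the rectangles $R_j$ with opposite corners $P_{j-1}$ and $P_j$. The width and height of each add up to $2/m$, so $\sqrt{|R_j|}\le1/m$.

For the rectangles within the strip, the sum of $(\max_{R_j}n)\sqrt{|R_j|}$ is at most the $n'$-proper time of the polygon $P_0\cdots P_m$. By (i), this is at most $\Lambda'$. At most $2(\varepsilon m+1)$ rectangles remain, so Eq. (10) gives

$$
\frac{L_N}{2\sqrt N}\le\Lambda'+2T\left(\varepsilon+\frac1m\right)+mT\delta .
$$

Choosing $c'$ close to $c$ and $\varepsilon$ small, then $m$ large, and finally $\delta$ small proves Eq. (9).

*Extensions and scope.—* For the critical lens, Eq. (9) says that $L_N/X_N\to1$ in probability. The passengers outside this lens may also be given any aisle-clearing times between $1$ and $T$, since the boarding time then lies between $X_N$ and $L_N$. In particular, any smaller group of slow passengers placed there is hidden as well.

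Reference [3] also conjectures that the lens has the least possible area, and uses simulations to study finite-$N$ corrections and the variance. These are separate from the lens theorem, and we make no claim about them.
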